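# On the Exact Power of Positional Encodings in Softmax Transformers, With and Without Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer obtains word order from positional encodings, from positional masking, or from both. The two mechanisms are known to be equivalent when the network can decode indefinitely at arbitrary precision. We compare them in a single forward pass, with softmax attention, limited precision and arbitrary encodings. For masked networks of bounded depth and key dimension, we prove a decidable dichotomy for regular languages. Either one fixed network with sinusoidal encodings succeeds using $O(\log n)$ bits, or the width, precision or attention scores must grow polynomially under every encoding. Irrational frequencies are sometimes necessary, and at logarithmic width a single fixed cosine is universal. On regular languages with a neutral letter, encodings add nothing to masking. For these languages we also prove an exact dichotomy for unmasked networks, which shows that the two mechanisms are incomparable.

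## 1 Introduction

Self-attention treats its input as a multiset, so a Transformer must be given order information separately. Vaswani et al. (2017) added sinusoids of the position to the symbol embeddings. Later models use learned tables or rotations. A different source of order is positional masking, in which each position attends only to its own prefix. Tsai et al. (2019) asked whether a masked network needs encodings at all.

Bhattamishra, Patel and Goyal (2020) showed that either mechanism suffices for Turing-completeness. Their networks use hard attention, arbitrary precision and an unbounded decoding loop. They remarked that the equivalence need not hold for networks such as BERT and GPT-2 evaluated in one pass. They also left open which regular languages can be recognized under limited precision.

These questions are difficult because a learned encoding is an arbitrary table. With $O(\log n)$ bits per entry it can name every position and supply advice tailored to the task. A lower bound must handle every such table, at every constant depth.

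Our contributions are as follows.

- We determine exactly which regular languages masked softmax Transformers recognize with arbitrary encodings and subpolynomial resources. Sinusoidal encodings attain the whole class, and so does one fixed cosine at logarithmic width.
- We show that periodic encodings do not attain it. An explicit language needs a frequency that is an irrational multiple of $\pi$.
- For regular languages with a neutral letter, we show that the encodings of a masked network can always be dispensed with.
- For the same languages, we determine exactly what encodings achieve without masking. Neither mechanism subsumes the other.

All lower bounds are polynomial and unconditional.

## 2 Related Work

**Computational power of Transformers** was first studied through Turing-completeness (Pérez et al., 2019; Bhattamishra, Patel and Goyal, 2020). One pass at logarithmic precision lies in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023), which excludes regular languages only conditionally. Attention scores of polynomial size suffice for all solvable automata (Liu et al., 2023); see also Kozachinskiy et al. (2026) on parity. With bounded scores, Hahn (2020) showed that one symbol has influence $O(1/n)$. This does not prevent recognition at logarithmic precision, as the unmasked parity network of Chiang and Cholak (2022) shows.

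**Exact descriptions of regular languages** are known for unique hard attention (Yang, Chiang and Angluin, 2024) and for fixed precision (Li and Cotterell, 2025). At fixed precision, rotary encodings add no regular language (arXiv:2612.47198). The closest work is Yang et al. (2026), who characterize the regular languages of C-RASP. Programs in that formalism compile to masked networks without encodings (Yang and Chiang, 2024). The case $\lambda=1$ of our construction is a counterpart of their iterated bounded counters, and we claim no novelty for it. What is new is the role of the other $\lambda$, the lower bounds against arbitrary encodings, and the unmasked characterization.

**Techniques.** The polynomial approximation of bounded softmax attention follows Alman and Song (2023). Using a neutral letter to test the value of positional information comes from the Crane Beach conjecture (Barrington et al., 2005). We also use the principle that slow growth forces almost-invariance (Følner, 1955; Kaimanovich and Vershik, 1983), and round elimination (Miltersen et al., 1998).

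## 3 Definitions and Preliminaries

### 3.1 Automata

Let $L\subseteq\Sigma^*$ be regular. We use its minimal complete automaton, with initial state $q_0$, and write $qy$ for the state reached from $q$ on the word $y$. A *component* is a strongly connected component. A letter is *neutral* if it fixes every state.

**Definition 3.1.** Let $\sim$ be an equivalence relation on a component $C$, and let $\lambda\in\mathbb C$ with $|\lambda|=1$. A function $\varphi:C\to\mathbb C$ is a *$\lambda$-potential over $\sim$* if

$$\varphi(qa)-\varphi(q'a)=\lambda\,(\varphi(q)-\varphi(q'))\qquad\text{whenever } q\sim q' \text{ and } qa,\,q'a\in C. \tag{1}$$

The relation is *stable* if every potential over it, for every such $\lambda$, is constant on each class. The language $L$ is *resolvable* if equality is the only stable relation on each component.

A potential places the states in the plane so that, on each class, every letter acts by the same rotation followed by some translation.

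**Definition 3.2.** A word $e$, possibly empty, is *idempotent* if $e$ and $ee$ act identically on the states. The language $L$ is *sandwich-commutative* if $euf$ and $eu'f$ act identically whenever $e,f$ are idempotent, every letter of $u$ occurs in $ef$, and $u'$ is a permutation of $u$.

Both properties are decidable. There are finitely many relations, and stability is a first-order statement about real numbers. For the second property it suffices to test adjacent transpositions, and only the actions and letter sets of the surrounding words matter.

### 3.2 Transformer Architecture

**Blocks.** A word $a_1\cdots a_m$ is given with end markers $a_0=\#$ and $a_{m+1}={\dashv}$. Position $t$ starts with the vector $\mathrm{emb}(a_t)+\mathrm{pos}(t)$. A Transformer is a sequence of blocks. Each block appends new coordinates at every position by performing operations of one of the following kinds in parallel:

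1. an affine map;
2. the ReLU of a coordinate;
3. the product of two coordinates;
4. the normalization $y\mapsto y/\sqrt{\|y\|_2^2+\epsilon}$ of a group of coordinates, where $\epsilon\ge0$ and $0\mapsto0$;
5. an attention head $\sum_j e^{\langle \mathbf q_t,\mathbf k_j\rangle}\mathbf v_j\big/\sum_j e^{\langle \mathbf q_t,\mathbf k_j\rangle}$, where $\mathbf q,\mathbf k,\mathbf v$ are groups of coordinates.

In a *masked* network the sums range over $j\le t$. In an *unmasked* network they range over all positions. The word is accepted if the last coordinate at $\dashv$ is positive. The *depth* is the number of blocks, and the *key dimension* is the largest dimension of a group $\mathbf k$.

**Cost.** An *$s$-run* is an evaluation in which each coordinate, when created, may be perturbed by at most $2^{-s}$. A network recognizes $L$ up to length $n$ at *cost* $s\ge\log_2(n+2)$ if:

- it has at most $s$ coordinates;
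- its parameters and the entries of $\mathrm{pos}(0),\dots,\mathrm{pos}(n+1)$ have absolute value at most $2^s$;
- in every $s$-run on a word of length at most $n$, all scores $\langle \mathbf q_t,\mathbf k_j\rangle$ lie in $[-s,s]$ and the answer is correct.

A *family* has one network for each $n$, with bounded depth and key dimension. Its width, weights and encodings may depend on $n$ arbitrarily. A *fixed* network is the same for all $n$, including its encodings.

**Remark 1.** The model includes residual connections, feedforward layers, layer normalization, and rotary encodings (through products with $\mathrm{pos}$). A fixed network that normalizes before attention has bounded scores, and scaling them by $\log t$ keeps them $O(\log n)$. For such networks the cost just measures the number of bits.

**Remark 2.** Correctness may not rely on a particular rounding rule. Hard attention, sliding windows, additive relative biases and growing key dimension are outside the model.

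## 4 Primary Results

### 4.1 Encodings with Masking

**Theorem 4.1.** *For a regular language $L$, the following are equivalent.*

1. *$L$ is resolvable.*
2. *A fixed masked Transformer, whose encoding consists of finitely many pairs $(\cos\theta t,\sin\theta t)$, recognizes $L$ at cost $O(\log n)$.*
3. *A masked family whose only encoding is $\cos(2\pi\alpha t)$, with $\alpha=(\sqrt5-1)/2$, recognizes $L$ at cost $O(\log n)$.*
4. *Some masked family with arbitrary encodings recognizes $L$ at cost $n^{o(1)}$.*

*If $L$ is not resolvable, every masked family recognizing it has cost at least $n^c$ for all large $n$. Here $c>0$ depends only on $L$, the depth and the key dimension.*

*Proof Sketch.* Suppose each position knows the class of the preceding state. By (1) it then knows $\varphi(q_t)-\lambda\varphi(q_{t-1})$. After multiplication by the sinusoid $\lambda^{-t}$ these numbers telescope. One uniform attention head therefore recovers $\varphi$ and refines the classes.

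For the lower bound, we replace the network by integer registers with triangular polynomial updates and sign tests. One layer at a time, we find a window of positions in which the tests reveal only the class of the state under a stable relation. A counting argument finds register contents at which the tests are insensitive to the path taken to a state. Stability says that a certain matrix is injective on the unit circle. Inverting it shows that the tests are also insensitive to which of two equivalent states was reached. The complete proof is in Appendix C. ∎

The theorem also constrains exact arithmetic. Consider a fixed masked network with bounded encodings and $\epsilon>0$ in all normalizations. Its blocks are Lipschitz uniformly in $n$. If it recognizes a regular language that is not resolvable, its output must therefore have absolute value at most $2^{-n^{\Omega(1)}}$ on some word of length at most $n$.

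**Corollary 4.2.** *Let $L$ be regular with a neutral letter. If a masked family with arbitrary encodings recognizes $L$ at cost $n^{o(1)}$, then a fixed masked Transformer without encodings does so at cost $O(\log n)$.*

*Proof.* For the neutral letter, (1) reads $(1-\lambda)(\varphi(q)-\varphi(q'))=0$. So only potentials with $\lambda=1$ can split a class, and the construction of Appendix C.1 needs no encoding. ∎

Without a neutral letter, encodings do help. One might expect the position modulo a constant to be all that a regular language can use. This is false.

**Proposition 4.3.** *There is a regular language that a fixed masked Transformer recognizes at cost $O(\log n)$ using the single frequency $\theta=\arccos(-1/4)$, while every masked family with encodings of a fixed period needs cost $n^{\Omega(1)}$.*

The language is given in Section 5, and the proof is in Appendix C.3.

### 4.2 Encodings without Masking

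**Theorem 4.4.** *Let $L$ be regular with a neutral letter. If $L$ is sandwich-commutative, a fixed unmasked Transformer recognizes it at cost $O(\log n)$. Its encoding consists of $t$ and the one-hot vector of $t$ modulo a constant. Otherwise every unmasked family, with arbitrary encodings, needs cost $n^{\Omega(1)}$.*

*Proof Sketch.* The network repeatedly splits the word at the mean position of a letter. After a bounded number of splits, every remaining piece with at least two letters is enclosed by idempotent words containing all its letters. Counting letters in each piece then suffices.

Conversely, an unmasked network makes a bounded number of adaptive linear measurements of its input. Random copies of $e$ on the left and $f$ on the right hide a shorter instance from the first measurement. Repeating this removes all measurements. The complete proof is in Appendix D. ∎

**Corollary 4.5.** *At cost $n^{o(1)}$, masking without encodings and encodings without masking recognize incomparable classes of regular languages.*

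*Proof.* See the first and third rows of Table 1. ∎

## 5 Examples

Each language in Table 1 is taken with an additional neutral letter. "Yes" means cost $O(\log n)$ with a fixed network. "No" means cost $n^{\Omega(1)}$ for every family.

| Language | Masking only | Masking and any encodings | Any encodings, no masking |
|---|---|---|---|
| $a^*b^*$ | Yes | Yes | No |
| $(ab)^*$ | Yes | Yes | No |
| Even number of $a$'s | No | No | Yes |
| $(a+b)^*a$ | No | No | No |

*Table 1: Consequences of the two characterizations.*

**Masked networks.** For $a^*b^*$, all components are singletons. For $(ab)^*$, every function on the two-state component is a $1$-potential. For parity, (1) gives $\lambda=1$ and $\lambda=-1$ unless $\varphi$ is constant. For $(a+b)^*a$, the letter $a$ merges the two states, so $\varphi$ is constant.

**Unmasked networks.** Parity is commutative. The other three languages violate Definition 3.2 with $u=ab$ and $u'=ba$. Take $(e,f)=(a,b)$ for $a^*b^*$, and $e=ab$ with $f$ empty for the remaining two.

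**An irrational frequency.** Let $L_5$ have states $0,\dots,4$ and a sink, with $0$ initial and accepting. Its transitions outside the sink are

$$a:\ 1\to2,\ 2\to3,\ 3\to4;\qquad b:\ 0\to2,\ 1\to3;\qquad c:\ 2\to4,\ 3\to0;\qquad d:\ 4\to1.$$

The number $\lambda=(-1+i\sqrt{15})/4$ satisfies $2+\lambda+2\lambda^2=0$. The five distinct values $0,\ 1,\ 2,\ 2+\lambda,\ 2+\lambda+\lambda^2$ then form a $\lambda$-potential over the universal relation.

## 6 Discussion and Final Remarks

The equivalence of masking and encodings does not survive the passage to one forward pass at limited precision. Our results concern expressiveness and say nothing about which networks training finds. The exponents in the lower bounds are small. Their optimal values remain open, as does the unmasked case without a neutral letter.

**Take-Home Messages.** For regular languages, and within our model, no encoding gives a masked network more than sinusoids do. If the input may contain irrelevant symbols anywhere, even sinusoids are unnecessary. No encoding compensates for removing the mask, already on $a^*b^*$ with a neutral letter.

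## A Roadmap

Appendix B defines the refinement procedure and an auxiliary machine. Appendix C treats masked networks, and Appendix D treats unmasked ones. Technical lemmas follow the arguments that use them. Implied constants may depend on the automaton, the depth and the key dimension. Unmarked norms are maximum norms.

## B Definitions

### B.1 Refinement

Fix a component $C$, and let $\sim_0$ be the universal relation on it. While $\sim_{i-1}$ is not stable, choose a $\lambda_i$-potential $\varphi_i$ over it that is nonconstant on some class. Obtain $\sim_i$ by splitting the classes according to the values of $\varphi_i$. This ends in a stable relation $\approx$, whose classes we write $[q]$.

A *$C$-path* is a word read without leaving $C$. If $|C|\ge2$, let $p$ be the period of $C$. Let $\nu:C\to\mathbb Z/p$ number its cyclic classes, so that each transition inside $C$ increases $\nu$ by one. There is a constant $c_0$ such that a $C$-path of length $l$ leads from $q$ to $q'$ whenever $l\ge c_0$ and $l\equiv\nu(q')-\nu(q)$.

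**Lemma B.1.**

- *(a) Every stable relation is contained in $\approx$.*
- *(b) If $q\approx q'$ and $qa,q'a\in C$, then $qa\approx q'a$.*
- *(c) If $q\approx q'$, then $\nu(q)=\nu(q')$.*

*Proof.* A potential over a relation is a potential over every finer relation. Hence a stable relation contained in $\sim_{i-1}$ is contained in $\sim_i$, proving (a). We have $q\approx q'$ exactly when all $\varphi_i$ agree on $q,q'$, so (1) gives (b). For (c), the function $\lambda^{\nu(q)}$ with $\lambda=e^{2\pi i/p}$ is a potential. ∎

Thus $L$ is resolvable exactly when $\approx$ is equality on every component.

### B.2 Cascades

A *cascade* of depth $R$ and size $S$ has at most $S$ integer registers, divided into groups $x^1,\dots,x^R$. Their initial absolute values are at most $2^S$.

Step $t$ reads a letter $a$ and has $R$ stages. Stage $r$ first records the signs, in $\{-,0,+\}$, of at most $S$ *tests*. It then selects an *increment* for each register of $x^r$.

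- Tests and increments of stage $r$ are integer polynomials in $x^1,\dots,x^{r-1}$. They have degree at most $S$ and absolute coefficient sum at most $2^S$.
- They are selected by $t$, $a$ and the signs already recorded in this step.
- They are evaluated at the contents before the step. Increments are added at its end.

The output of a step is a function of $t$, $a$ and the recorded signs.

## C Results on Masked Transformers

### C.1 Simulation of Automata with Sinusoids

*Proof of Theorem 4.1, (1) ⇒ (2).*

**Basic operations.** Put $\delta=2^{-s}$. The gate $\mathrm{ReLU}(y/|y|)$, built from a normalization, always returns a value within $2\delta$ of a bit. ReLU layers compute any function of boundedly many bits. They also multiply a bit $\beta$ by a number $|y|\le K$, as
$$\mathrm{ReLU}(y-K(1-\beta))-\mathrm{ReLU}(-y-K(1-\beta)).$$
All our heads have zero queries and keys, so they compute prefix averages.

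Every coordinate will be within $O(\delta)$ of the value computed exactly from the bits of the run. We rely only on comparisons with margin $\Omega(1/n)$, so $s=O(\log n)$ suffices.

Store complex numbers as pairs, and include $\lambda^{-t}$ in $\mathrm{pos}(t)$ for every $\lambda\neq1$ used in the refinements. Averaging $(1-\lambda)\lambda^{-j}+\lambda\mathbb 1[j=0]$ over $j\le t$ gives $Z_t=\lambda^{-t}/(t+1)$. For $\lambda=1$ this gives $1/(t+1)$ without any encoding. If $c_j$ is a constant selected by bits at position $j$, then position $t$ can compute

$$\frac1{t+1}\sum_{j<t}c_j\lambda^{-j} \tag{2}$$

by averaging and subtracting $c_tZ_t$.

**Entering a component.** Let $q_t$ be the state after $a_1\cdots a_t$. We compute the bits $\mathbb 1[q_{t-1}=q]$ at every position $t\ge1$, treating components in topological order. At $\dashv$ these bits determine acceptance.

Consider a component $C$. Let $\tau$ be the first time with $q_\tau\in C$, or $\infty$ if there is none. From the bits for earlier components, each position knows whether it is $\tau$, and if so it knows $q_\tau$. By (2) with $\lambda=1$, it also knows whether $\tau<t$. Call $t\ge1$ *active* if $q_{t-1}\in C$. The active positions form an interval starting at $\tau+1$.

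**Refining the state.** We compute at every position a guess for the $\sim_i$-class of $q_{t-1}$ that is correct at active positions. For $i=0$ this is trivial.

Assume it for $i-1$, and write $\varphi=\varphi_i$ and $\lambda=\lambda_i$. By (1), when $qa\in C$ the number $\varphi(qa)-\lambda\varphi(q)$ depends only on $a$ and the $\sim_{i-1}$-class of $q$. For $j>\tau$, let $c_j$ be this number for $a_j$ and the guessed class, or $0$ if it is undefined. Put $c_\tau=\varphi(q_\tau)$, and $c_j=0$ for $j<\tau$.

At an active position, (2) telescopes to $\lambda\varphi(q_{t-1})Z_t$. Its difference from each candidate $\lambda\varphi(q)Z_t$ is zero or has modulus $\Omega(1/(t+1))$. Comparing the real and imaginary parts with a small multiple of $1/(t+1)$ identifies $\varphi(q_{t-1})$, and hence the $\sim_i$-class.

**Leaving the component.** Since $L$ is resolvable, the final guess is $q_{t-1}$ itself at active positions. Flag $j>\tau$ if $a_j\in\Sigma$ takes the guessed state out of $C$. The first flag occurs at the true exit. So $t$ is active exactly when $\tau<t$ and no $j<t$ is flagged, which (2) decides. Combining this bit with the guess completes the induction. ∎

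*Proof of Theorem 4.1, (1) ⇒ (3).* It suffices to compute $\lambda^t$ to any prescribed inverse-polynomial accuracy, for $\lambda=e^{2\pi i\beta}$ with $0<\beta<1$.

Since $\alpha$ has bounded partial quotients, every arc $I\subseteq\mathbb R/\mathbb Z$ contains $t|I|+O(\log(t+1))$ of the points $\alpha,\dots,t\alpha$, uniformly in $I$ (Kuipers and Niederreiter, 1974, Ch. 2, Theorem 3.4). Let $b_j$ be the bit returned by the test $\cos(2\pi\alpha j)>\cos(\pi\beta)$. It indicates membership in an arc of length $\beta$, except possibly within $O(\delta)$ of the endpoints. In every run with $\delta\le1/n$, the sum $Y_t=\sum_{j=1}^t(\beta-b_j)$ therefore satisfies

$$Y_t\equiv\beta t\pmod 1,\qquad |Y_t|=O(\log n).$$

A head computes $Y_t/(t+1)$. Compare it in parallel with $O(\log n)$ half-integer multiples of $1/(t+1)$. At most one comparison is unreliable, so we obtain an integer $m$ with $x=Y_t-m\in[-1,1]$. We now have $x/(t+1)$, and $\lambda^t=e^{2\pi ix}$.

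Let $M=\Theta(\log n)$ be even, and let $\omega$ range over the roots of $\omega^M=-2^M$. Then

$$e^{2\pi ix}=\frac1M\sum_\omega\frac{\omega\,e^{2\pi i\omega}}{\omega-x}+O(2^{-M}).$$

Indeed, write $e^{2\pi i\omega}=\sum_k f_k\omega^k$, where $|f_k|=O(4^{-k})$, and $\omega/(\omega-x)=\sum_l(x/\omega)^l$. Averaging keeps only the terms with $M\mid k-l$. Those with $k=l$ give $e^{2\pi ix}$, and the others sum to $O(2^{-M})$.

Normalizing $(\omega-x)/(t+1)$ gives $u=(\omega-x)/|\omega-x|$, and
$$\frac1{\omega-x}=\frac{\bar u^2-1}{\bar\omega-\omega}.$$
Here $|\omega-x|\ge1$ and $|\bar\omega-\omega|\ge 8/M$. The computation has constant depth and width $O(\log n)$, and it amplifies errors by at most $n^{O(1)}$. ∎

Conditions (2) and (3) each imply (4). It remains to prove the lower bound.

### C.2 Lower Bound for Arbitrary Encodings

**Lemma C.1.** *Fix a word $z$. Suppose a masked Transformer recognizes $L$ up to length $n$ at cost $s$. Then there is a cascade of depth $O(1)$ and size $s^{O(1)}$ whose output, on reading any letter after a word $y$ with $|yz|\le n$, says whether $yz\in L$. If the encodings have period $m\le n$, step $t$ depends on $t$ only modulo $m$.*

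**Proposition C.2.** *Fix a finite automaton, a reachable component $C$, distinct states $q\approx q'$ in $C$, and a depth $R$. For every cascade of depth $R$ and size $S\ge2$, there are words $y,y'$ of equal length $S^{O(1)}$, leading to $q,q'$, after which the cascade gives the same output on each next letter.*

*Proof of the lower bound in Theorem 4.1.* If $L$ is not resolvable, some component has distinct states $q\approx q'$. By minimality, a word $z$ distinguishes them. Apply Proposition C.2 to the cascade of Lemma C.1. Exactly one of $yz,y'z$ lies in $L$, so $n<|yz|\le s^{O(1)}$. ∎

Let $u$ lead into $C$. Say that $(u,W)$ *freezes $r$ stages* if the following holds. For all $C$-paths $y$ from $q_0u$ with $|y|<W$, and all letters $a$, the signs recorded in the first $r$ stages on reading $a$ after $uy$ depend only on $|y|$, $a$ and $[q_0uy]$.

**Lemma C.3.** *There is a constant $c$ with the following property. Suppose $(u,W)$ freezes $r<R$ stages, $w\ge2$, $W\ge(Sw)^c$ and $|u|+W\le2^S$. Then there is a $C$-path $u'$ with $|u'|+w\le W$ such that $(uu',w)$ freezes $r+1$ stages.*

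*Proof of Proposition C.2.* Fix $u$ leading into $C$. Put $w_R=c_0+|C|+1$ and $w_r=(Sw_{r+1})^c$, so that $w_0=S^{O(1)}$. After increasing $S$ to a large constant if necessary, $|u|+w_0\le2^S$.

The pair $(u,w_0)$ freezes zero stages. Applying Lemma C.3 $R$ times gives a pair $(u^*,w_R)$ that freezes all stages. By Lemma B.1(c), both $q$ and $q'$ are reached from $q_0u^*$ by $C$-paths of a common length below $w_R$. Appending these paths to $u^*$ gives $y$ and $y'$. ∎

*Proof of Lemma C.3.*

**Setting.** Let $x$ denote the contents of the first $r$ register groups. Call $(t,q)$ a *vertex* if $|u|\le t\le|u|+W$ and a $C$-path of length $t-|u|$ leads from $q_0u$ to $q$. For $t\ge|u|+c_0$, the vertices at time $t$ form one cyclic class, which is a union of $\approx$-classes.

Since $r$ stages are frozen, reading $a$ at a vertex $(t,q)$ with $t<|u|+W$ applies a fixed polynomial map $G_{t,[q],a}$ to $x$. The list of tests in stage $r+1$ is also determined by $(t,[q],a)$. Each $G$ is triangular, so it is a bijection of the integer lattice with an integer polynomial inverse.

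Maps act on the right. For $\gamma$ in the group they generate, put $\Delta_\gamma f(x)=f(x\gamma)-f(x)$. Then

$$\Delta_{\gamma\gamma'}=\Delta_\gamma+\Delta_{\gamma'}+\Delta_\gamma\Delta_{\gamma'}. \tag{3}$$

Give the registers of stage $i$ weight $(S+1)^{i-1}$. Each increment has weighted degree below the weight of its register. Hence every $\Delta_G$ strictly lowers weighted degree, and this property passes to products and inverses. All tests have weighted degree at most $k=(S+1)^R$. For $f$ of weighted degree at most $k$, any $k+1$ differences annihilate $f$. Moreover
$$f(x\gamma^m)=\sum_{i\le k}\binom mi\Delta_\gamma^if(x)$$
is a polynomial in $m\in\mathbb Z$ of degree at most $k$.

**Sizes.** Every point used below is obtained from the initial contents by $2^{O(S)}$ cascade steps and maps $G^{\pm1}$. Each of these changes a register by the value of an increment at the lower-stage coordinates of a visited point. By induction on the stage, all coordinates are at most $2^{S^{O(1)}}$ in absolute value.

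Let $\kappa,\ell$ be the constants of Lemma C.4, and put $\rho=\max(2w,16\kappa)\le2^{O(S)}$. We can then fix an integer $b=S^{O(1)}$ such that $2^b$ bounds all cardinalities $|X_{t,q}|$ and norms $\|v_{f,i}(x)\|$ used below.

**Step 1: an almost invariant set.** Let $X_{t,q}$ be the set of contents reached at the vertex $(t,q)$ by $C$-paths after $u$. The maps $G$ are injective, so $|X_{t,q}|$ does not decrease along paths.

Put $W'=w+2b(\ell+1)+2c_0+1$ and $\eta=(Sw)^{-c_1}$, where $c_1$ is chosen in Step 2. Take a $C$-path consisting of $\lceil b/\eta\rceil$ pieces of length $W'$. It fits in the window if $c$ is large. Since $(1+\eta)^{b/\eta}\ge2^b$, the cardinality grows by a factor of at most $1+\eta$ along some piece.

Let $(t_1,q_1)$ be the first vertex of that piece, and put $X=X_{t_1,q_1}$. Every vertex with time in $J=[t_1+c_0,\ t_1+W'-c_0]$ lies on a path between the ends of the piece. It therefore satisfies $|X_{t,q}|\le(1+\eta)|X|$.

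For each such vertex, fix a reference path from $(t_1,q_1)$, and let $\Gamma_{t,q}$ be the map along it. For $qa\in C$ and for $q\approx q'$, define the *generators*

$$h_{t,q,a}=\Gamma_{t,q}\,G_{t,[q],a}\,\Gamma_{t+1,qa}^{-1},\qquad g_{t,q,q'}=\Gamma_{t,q}\Gamma_{t,q'}^{-1}.$$

By Lemma B.1(b) and cancellation, whenever $q\approx q'\approx q''$ and, for the second identity, $qa,q'a\in C$,

$$g_{t,q,q'}\,g_{t,q',q''}=g_{t,q,q''},\qquad h_{t,q,a}\,g_{t+1,qa,q'a}=g_{t,q,q'}\,h_{t,q',a}. \tag{4}$$

Both $X\Gamma_{t,q}G_{t,[q],a}$ and $X\Gamma_{t+1,qa}$ are subsets of $X_{t+1,qa}$ of size $|X|$. So for each generator $h$,

$$|\{x\in X: xh\notin X\}|\le\eta|X|. \tag{5}$$

**Step 2: a point insensitive to the path.** Let $I_0$ consist of the $w$ central times of $J$. For $i\le b$, let $I_i$ extend it by $i(\ell+1)$ on both sides. Let $\mathcal G_i$ be the set of generators whose time index lies in $I_i$.

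Consider all polynomials $f(x)=F(x\Gamma_{t,q})$, where $(t,q)$ is a vertex with $t\in I_0$, and $F$ is a test of stage $r+1$ for some $(t,[q],a)$. Let $v_{f,i}(x)$ be the vector with entries

$$1\quad\text{and}\quad\rho^j\Delta_{\gamma_1}\cdots\Delta_{\gamma_j}f(x)\qquad(0\le j\le k,\ \gamma_1,\dots,\gamma_j\in\mathcal G_i).$$

It has at most $2^{S^{O(1)}}$ entries. We claim that some $x\in X$ satisfies

$$\|v_{f,i}(xh)-v_{f,i}(x)\|\le\rho^{-2}\|v_{f,i}(x)\| \tag{6}$$

for all $f$, all $i\le b$ and all generators $h\in\mathcal G_b$ of the first kind.

Fix $(f,i,h)$. Along an orbit of $h$, the vector $v_{f,i}$ is a polynomial curve of degree at most $k$. On a finite orbit it is bounded, hence constant, and (6) holds. On an infinite orbit, Lemma C.5 shows that (6) fails at no more than $(Sw)^{O(1)}$ points.

An infinite orbit that meets $X$ must leave $X$. By (5), there are at most $\eta|X|$ such orbits. There are $(Sw)^{O(1)}$ triples $(f,i,h)$, and none of these polynomial bounds depends on $\eta$. For large $c_1$, fewer than $|X|$ points fail. Fix a point $x\in X$ satisfying (6).

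**Step 3: insensitivity to equivalent states.** Fix $f$. Put $A=\max(1,|f(x)|)$ and $M_i=\|v_{f,i}(x)\|$. We show that

$$M_i\le\max(A,\ M_{i+1}/2)\qquad(i<b). \tag{7}$$

An entry of $v_{f,i}(x)$ with $j\ge1$ has the form $\Delta_\gamma\psi(x)$, where $\gamma\in\mathcal G_i$ and $\psi=\rho^j\Delta_{\gamma_2}\cdots\Delta_{\gamma_j}f$. Write $M=M_{i+1}$. For generators in $\mathcal G_{i+1}$, the definition of $M$ and (6) give

$$|\Delta_{\gamma'}\psi(x)|\le M,\qquad|\Delta_{\gamma'}\Delta_{\gamma''}\psi(x)|\le M/\rho,\qquad|\Delta_h\psi(x)|\le M/\rho.$$

The last bound settles the case where $\gamma$ is of the first kind.

Otherwise, let $t$ be the time index of $\gamma$. For $\tau\in I_{i+1}$, put $D_\tau(q,q')=\Delta_{g_{\tau,q,q'}}\psi(x)$ if $(\tau,q)$ is a vertex, and $0$ otherwise. Apply (3) to the identities (4). For $|\tau-t|\le\ell$ this gives

$$|D_\tau(q,q')+D_\tau(q',q'')-D_\tau(q,q'')|\le M/\rho,\qquad|D_{\tau+1}(qa,q'a)-D_\tau(q,q')|\le4M/\rho.$$

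If $(\tau,q)$ is not a vertex, then neither is $(\tau+1,qa)$, and all these terms vanish. Lemma C.4 now yields $\|D_t\|\le(4\kappa/\rho+1/4)M\le M/2$. This proves (7).

Since $M_b\le2^b$, iterating (7) gives $M_0\le A$.

**Step 4: freezing the stage.** Let $\gamma_1,\dots,\gamma_m\in\mathcal G_0$ with $m\le w$. Expanding $\prod_i(1+\Delta_{\gamma_i})$ gives

$$|f(x\gamma_1\cdots\gamma_m)-f(x)|\le\big((1+1/\rho)^w-1\big)A\le(\sqrt e-1)A<A.$$

Both values of $f$ are integers. They therefore have the same sign, including when $f(x)=0$.

Let $u'$ be a path reaching $(t_1,q_1)$ with contents $x$, followed by the reference path to a vertex at time $\min I_0$. Suppose a further $C$-path $y$ with $|y|<w$ ends at $(t,q)$. Let $q^*$ be a fixed representative of $[q]$. The contents are then

$$x\,h_1\cdots h_{|y|}\,\Gamma_{t,q}=x\,h_1\cdots h_{|y|}\,g_{t,q,q^*}\,\Gamma_{t,q^*},$$

where $h_1,\dots,h_{|y|}$ are the generators of the transitions of $y$. So each test $F$ of stage $r+1$ has the sign of $F(x\Gamma_{t,q^*})$. These signs depend only on $t$, the next letter and $[q]$. Earlier stages remain frozen, because the new window lies inside the old one. ∎

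### C.3 Periodic Encodings

*Proof of Proposition 4.3.* The potential in Section 5 and the construction of Appendix C.1 give the upper bound for $L_5$.

Fix a period $m$. Form an automaton with a sink and states $(q,i)\in\{0,\dots,4\}\times\mathbb Z/m$, starting at $(0,0)$. It has a neutral letter and letters $(\sigma,i)$ for $\sigma\in\{a,b,c,d\}$. The letter $(\sigma,i)$ sends $(q,i)$ to $(q\sigma,i+1)$ when $q\sigma$ is not the sink. All its other transitions enter the sink. The automaton of $L_5$ has cycles of lengths $3$ and $4$, so the states $(q,i)$ form one component.

We claim that having the same second coordinate is a stable relation. Because of the neutral letter, it suffices to consider a $1$-potential $\varphi$. Put $e_q(i)=\varphi(q+1,i)-\varphi(q,i)$, with $q$ taken modulo $5$. Equation (1) gives

$$e_0(i)=e_1(i)=e_2(i+1),\qquad e_3(i)=e_4(i)=e_2(i-1).$$

Since $\sum_qe_q(i)=0$, we obtain $2e_2(i+1)+e_2(i)+2e_2(i-1)=0$. The characteristic roots satisfy $\lambda+\lambda^{-1}=-1/2$. This is not an algebraic integer, so they are not roots of unity. The only periodic solution is zero, which proves the claim. By Lemma B.1(a), $(0,0)\approx(1,0)$.

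Take the cascade of Lemma C.1 with $z$ empty. Adapt it to the new alphabet: on $(\sigma,i)$ it performs its step for $\sigma$ at a time congruent to $i+1$, and on the neutral letter it does nothing. Proposition C.2 gives words of length $s^{O(1)}$ leading to $(0,0)$ and $(1,0)$, with the same output on the next letter $(a,0)$. After labels and neutral letters are erased, only the first word lies in $L_5$. Hence $n\le s^{O(1)}$. ∎

### C.4 Technical Lemmas

*Proof of Lemma C.1.* All values in an $s$-run are at most $2^{s^{O(1)}}$ in absolute value. We construct one particular $s$-run, block by block.

Each coordinate will be an integer divided by a fixed power $2^{s^{O(1)}}$ of two. Given $t$, $a_t$ and the recorded signs, that integer will be a polynomial in the registers of earlier stages. The polynomial will have degree $s^{O(1)}$ and coefficient sum $2^{s^{O(1)}}$. Every partial $s$-run extends to a full one, so the score bound applies throughout the construction.

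**Elementary blocks.** Round the input vector and the affine weights to $s^{O(1)}$ bits, enough to keep each new error below $2^{-s}$. Products are exact, and a ReLU needs one test.

**Normalization.** The number $u=\|y\|_2^2$ is zero or lies between $2^{-s^{O(1)}}$ and $2^{s^{O(1)}}$. With $s^{O(1)}$ tests we detect zero or locate $u$ in an interval $[2^i,2^{i+1}]$. On that interval, the Taylor series of $(u+\epsilon)^{-1/2}$ about the midpoint converges geometrically with ratio at most $1/3$. Any required accuracy $2^{-s^{O(1)}}$ is thus reached by a polynomial of degree $s^{O(1)}$ with dyadic coefficients of $s^{O(1)}$ bits.

**Attention.** Replace the exponential on $[-s,s]$ by a polynomial $E$ of the same kind, with sufficiently small error $2^{-s^{O(1)}}$. The numerator and denominator of a head become polynomials in $\mathbf q_t$ and the *moments*

$$\sum_j\mathbf k_j^{\mu},\qquad\sum_j\mathbf k_j^{\mu}\,\mathbf v_j,$$

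where $\mu$ ranges over multi-indices with $|\mu|\le\deg E$. The key dimension is bounded, so there are $s^{O(1)}$ moments.

One stage stores the moments over $j<t$, scaled to integers. Its increments are the terms $j=t$, and its initial contents are the terms $j=0$. The denominator lies in $[e^{-s}/2,\ 2(n+2)e^s]$. A second stage locates it in a dyadic interval, where its reciprocal is approximated as above.

**Output.** A final test gives the sign of the last coordinate. We have obtained a cascade that decides membership on reading $\dashv$.

Append stages without registers that perform the tests of the steps on $z{\dashv}$, starting from the contents before the current step. Given the recorded signs, the hypothetical contents are bounded compositions of the polynomials above. The depth remains $O(1)$ and the size $s^{O(1)}$.

Time enters only through $\mathrm{pos}$, which proves the periodic statement. In the nonperiodic case, take $\mathrm{pos}(t)=0$ for $t>n+1$. ∎

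For arrays $D,D^+$ indexed by the pairs $q\approx q'$, let $\mathcal E(D,D^+)$ be the vector of all numbers

$$D(q,q')+D(q',q'')-D(q,q'')\qquad\text{and}\qquad D^+(qa,q'a)-D(q,q').$$

Here $q\approx q'\approx q''$, and $qa,q'a\in C$ in the second expression.

**Lemma C.4.** *There are constants $\kappa,\ell$ such that every sequence $(D_\tau)$ satisfies*

$$\|D_t\|\le\kappa\max_{|\tau-t|\le\ell}\|\mathcal E(D_\tau,D_{\tau+1})\|+\tfrac14\max_{|\tau-t|\le\ell+1}\|D_\tau\|.$$

*Proof.* Write $\mathcal E(D,D^+)=A_0D+A_1D^+$ and $A(\zeta)=A_0+\zeta A_1$. Suppose $|\zeta|=1$ and $A(\zeta)D=0$. Put $\varphi(q)=D(q,q^*)$, where $q^*$ represents $[q]$. The first group of equations gives $D(q,q')=\varphi(q)-\varphi(q')$. The second says that $\varphi$ is a $\zeta^{-1}$-potential. By stability, $D=0$.

So $A(\zeta)$ is injective on the unit circle and has the smooth left inverse $(A^*A)^{-1}A^*$. Its Fourier coefficients $B_i$ are absolutely summable and satisfy $B_iA_0+B_{i-1}A_1=\mathbb 1[i=0]\,I$. For $\ell\ge1$ it follows that

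$$\sum_{i=-\ell}^{\ell}B_i\,\mathcal E(D_{t+i},D_{t+i+1})=D_t+B_{-\ell}A_0D_{t-\ell}+B_\ell A_1D_{t+\ell+1}.$$

Take $\kappa=\sum_i\|B_i\|$ in the induced operator norm. Choose $\ell$ so that $B_{-\ell}A_0$ and $B_\ell A_1$ have norm at most $1/8$. ∎

**Lemma C.5.** *Let $k,m\ge1$ be integers and $0<\varepsilon\le1$. Let $v(z)$ be a vector of at most $2^m$ real polynomials of degree at most $k$, one of which is the constant $1$. Then $\|v(z+1)-v(z)\|>\varepsilon\|v(z)\|$ for only $O(mk^4/\varepsilon)$ integers $z$.*

*Proof.* The nonzero polynomial $\Phi=\sum_iv_i^{2m}$ has degree at most $2mk$. On the real line, $\|v\|^{2m}\le\Phi\le2^m\|v\|^{2m}$.

Let $z_0$ be an integer at distance more than $8k^3/\varepsilon$ from every complex root of $\Phi$. This excludes $O(mk^4/\varepsilon)$ integers. For real $z$ with $|z-z_0|\le2k^2/\varepsilon$, factoring $\Phi$ gives

$$\Phi(z)\le\Big(1+\frac1{4k}\Big)^{2mk}\Phi(z_0)\le2^m\Phi(z_0).$$

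Hence $\|v(z)\|\le2\|v(z_0)\|$ on this interval.

Markov's inequality states that a polynomial of degree at most $k$, bounded by $M$ on an interval of half-length $l$, has derivative at most $k^2M/l$ there. Thus $\|v'\|\le\varepsilon\|v(z_0)\|$ on $[z_0,z_0+1]$. ∎

## D Results on Unmasked Transformers

### D.1 Construction

*Proof of the upper bound in Theorem 4.4.*

**Splitting.** Suppose the letter $a$ occurs in an interval, with mean position $\mu$. *Splitting at $a$* replaces the interval by its parts $t<\mu$, $t=\mu$ and $t>\mu$. If $a$ does not occur, the interval stays whole. A *round* splits all current intervals at each letter in turn. Start with the whole word and perform $h$ rounds, for a large constant $h$.

Let $G$ be a final interval with at least two positions, and let $G_i$ be its ancestor after $i$ rounds. Identify intervals with their words, and write $G_{i-1}=l_iG_ir_i$.

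Every letter $a$ of $G_{i-1}$ occurs in $l_ir_i$. Indeed, if $a$ has disappeared from the current ancestor before its turn in round $i$, it has already been cut off. Otherwise it has an occurrence at or before $\mu$ and one at or after $\mu$, and one of these is cut off.

Color each pair $i<j$ by the actions of $l_{i+1}\cdots l_j$ and $r_j\cdots r_{i+1}$. For large $h$, Ramsey's theorem gives a monochromatic triangle. Thus $G_i=eG_jf$ for some $i<j$ with $e,f$ idempotent, and every letter of $G_j$ occurs in $ef$. By sandwich-commutativity, sorting $G$ does not change the action of the input.

Sorting preserves the letter set of every union of final intervals. Keeping the same intervals, we may therefore sort all of them in turn. Acceptance thus depends only on the letter counts in the final intervals. The action of $a^K$ is eventually periodic in $K$, so each count matters only up to a constant threshold and modulo a constant $p$.

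**Implementation.** Represent each of the boundedly many intervals by a membership bit, using the gates of Appendix C.1. Let $N$ be the number of positions. Uniform heads compute $1/N$, $K/N$ and $P/N$, where $K$ counts the occurrences of $a$ in an interval and $P$ is the sum of their positions. Position $t$ performs the split by comparing $(tK-P)/N$ with $\pm1/(2N)$.

Thresholds on $K$ are tested in the same way. To find $K\bmod p$, we follow Chiang and Cholak (2022): mark the position $t=K$, and average its residue indicators. All margins are $\Omega(1/n)$, and errors are amplified by at most $n^{O(1)}$. The cost is $O(\log n)$. ∎

### D.2 Lower Bound

Suppose $e,f,u,u'$ violate Definition 3.2, and let $\square$ be a neutral letter. We may assume that these four words do not contain $\square$. An *instance* is a word that becomes $e^iuf^j$ or $e^iu'f^j$, with $i,j\ge1$, when $\square$ is deleted. This defines two *types* with different actions. By minimality, there are fixed words $x,y$ such that membership of $xzy$ in $L$ determines the type of an instance $z$.

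A *protocol* of size $S$ works in rounds. In each round it uses its random coins and earlier answers to choose vectors $\psi_t(a)\in\mathbb Z^S$, with entries of absolute value at most $2^S$ and with $\psi_t(\square)=0$. It receives the answer $\psi(z)=\sum_t\psi_t(z_t)$. Finally it guesses the type. Its *error* is the largest probability of a wrong guess on an instance.

**Lemma D.1.** *There is a constant $c$ with the following property. Let $R\ge1$, $S\ge2$, $w\ge|euf|$, $0<\eta<1$ and $(Sw/\eta)^c\le W\le2^S$. An $R$-round protocol of size $S$ and error $\varepsilon$ for length $W$ yields an $(R-1)$-round protocol of size $2S$ and error at most $\varepsilon+\eta$ for length $w$.*

*Proof of the lower bound in Theorem 4.4.* The run constructed in Lemma C.1 also exists without a mask, with moments taken over all positions. Its coordinates at position $t$ depend only on $t$, $a_t$ and the moments of earlier attention blocks. Each attention block is therefore one round, after subtracting the known contributions of $\square$, $x$, $y$ and the markers.

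A network of cost $s$ thus gives an error-free protocol for length $n-|xy|$, with $R=O(1)$ rounds and size $S=s^{O(1)}$. We may take $R\ge1$ and $S\ge s$.

Put $w_0=|euf|$ and $w_{r+1}=(4R\,2^RSw_r)^c$, so that $w_R=s^{O(1)}$. Suppose $n-|xy|\ge w_R$. Then $R$ applications of Lemma D.1 with $\eta=1/(4R)$ give a protocol with no rounds that distinguishes $euf$ from $eu'f$ with error at most $1/4$. This is impossible, so $n\le s^{O(1)}$. ∎

### D.3 Technical Lemmas

*Proof of Lemma D.1.*

**Embedding.** Divide the positions into $m=\lfloor W/B\rfloor$ blocks of length $B=w+2|ef|$, leaving any remainder blank. For each block $i$, choose $E_i$ uniformly from the blank block and all placements of one copy of $e$ among blanks. Choose $F_i$ likewise using $f$. All choices are independent, and each has at most $P=w^{O(1)}$ values.

Given an instance $z$ of length $w$, choose $i$ uniformly and put $z$ in the middle $w$ cells of block $i$. Fill earlier blocks with the $E_j$ and later blocks with the $F_j$. The result is an instance of the same type as $z$.

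**The first answer.** Fix the coins of the given protocol, and hence its first measurement $\psi$. Put $U_i=\sum_{j<i}\psi(E_j)$ and $V_i=\sum_{j>i}\psi(F_j)$. The mutual informations

$$I_i=I(E_i;U_{i+1})=H(U_{i+1})-H(U_i)$$

sum to $H(U_{m+1})=O(S^2)$. The same bound holds for $I_i'=I(F_i;V_{i-1})$.

For a vector $\xi$, let $|\xi|_i$ be the total variation distance between $U_i+V_i$ and $U_i+V_i+\xi$. This quantity is symmetric and subadditive. For each value $\beta$ of $E_i$, the relative entropy of $U_i+\psi(\beta)$ with respect to $U_{i+1}$ is at most $PI_i$. By Pinsker's inequality, any two values $\beta,\beta'$ of $E_i$ satisfy

$$|\psi(\beta)-\psi(\beta')|_i\le\varepsilon_i:=\sqrt{2P(I_i+I_i')}.$$

The same holds for two values of $F_i$. By concavity, the mean of $\varepsilon_i$ is $O(S\sqrt{P/m})$.

Fix a dummy instance $z^0$ of length $w$. We claim that $\psi(z)-\psi(z^0)$ is a sum of $O(w^2)$ such differences. The letter counts of $z$ and $z^0$ differ by those of $O(w)$ copies of $e$ and $f$. One copy placed in the middle cells contributes the difference between a placement and the blank block.

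After correcting the counts in this way, match equal letters and move them one cell at a time. This takes $O(w^2)$ moves. Each move contributes $\pm(\psi_{t+1}(a)-\psi_t(a))$, where $a$ occurs in $e$ or $f$. This is the difference of two placements that differ only in that letter, and the margins of the block leave room for them. The claim follows.

Consequently, given the coins and $i$, the first answers on $z$ and $z^0$ are at distance $O(w^2)\varepsilon_i$. The mean of this distance over $i$ is at most $\eta$ if $c$ is large.

**Removing the round.** The new protocol chooses the coins and $i$. Without consulting $z$, it samples $\sigma$ from the distribution of the first answer on $z^0$. If $R=1$, it returns the guess determined by $\sigma$.

Otherwise, $\sigma$ determines the second measurement $\psi'$. In a single round the protocol asks for both $\psi(z)$ and $\psi'(z)$ on block $i$. It then samples the other blocks conditioned on $U_i+V_i=\sigma-\psi(z)$, guessing arbitrarily if this event is impossible. It simulates the remaining rounds, adding the contributions of those blocks itself.

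If $\sigma$ had its true distribution for $z$, this would simulate the old protocol exactly, on an instance of the correct type chosen independently of its coins. The error would then be at most $\varepsilon$. Using $z^0$ instead increases it by at most $\eta$. ∎
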